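# FINITE-SAMPLE FDR CONTROL WITH MINIMAX POWER FOR SELECTION IN REINFORCEMENT LEARNING VIA TRAJECTORY STITCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective deployment of a policy requires finding, from offline data, the initial states whose return will exceed a threshold. The existing guarantee bounds the false discovery rate (FDR) only in the limit, and only up to a term caused by the error of a fitted return model. We give a procedure that uses neither a return model nor importance weights. It groups state-action pairs into $J$ cells and stitches $n$ logged transitions into trajectories of length $K$. If rewards have a known lower bound and the transition kernel varies by at most a known $\rho$ within cells, it controls the FDR at every sample size, without any overlap condition. In finite MDPs this holds for arbitrary adaptively collected logs. For independent transitions with cell-level concentrability $C$, its power is within $O(\sqrt{JCK/n}+K\rho)$ of that of the best rule that knows the MDP, apart from a truncation term. We prove a matching lower bound for every number of test states. When no bound on $\rho$ is available, the procedure remains asymptotically valid and optimal under absolute continuity and mild conditions on the rewards.

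## 1 INTRODUCTION

A policy learned by reinforcement learning (RL) may help some patients or users and harm others. It is then natural to deploy it only from initial states whose discounted return $G$ is likely to exceed a threshold $c$, while keeping the expected proportion of wrong selections below a level $\alpha$.

Anonymous (2026) formulated this problem and proposed a likelihood-ratio procedure. It reweights $k$-step segments of the data and completes each segment with a fitted return distribution. Their main theorem states that

$$\limsup_{n\to\infty}\mathrm{FDR}\le\alpha+\sqrt{2L\gamma^k\,\bar W_1(F_*,F^\pi)}. \tag{1}$$

Here $\gamma$ is the discount factor, $F^\pi$ is the true conditional return distribution, and $L$ bounds its density. The fitted model converges to $F_*$, and $\bar W_1$ is the supremum over states of the 1-Wasserstein distance. The theorem assumes bounded and consistently estimated importance weights, and a selection probability bounded away from zero. The excess in (1) does not shrink with more calibration data, and the accompanying power result requires a correct model. This raises the following question.

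*Can the FDR be held at $\alpha$ in finite samples without trusting a return model or importance weights, and how much power must be given up?*

There are three obstacles. Returns under the target policy are never observed. The logged trajectories may be short and may come from an unknown policy. Finally, the false discovery proportion is a ratio, so small estimation errors are amplified when few states are selected.

Our answer rests on three ideas.

(i) We stitch logged transitions into target-policy trajectories and count a success only when the collected rewards exceed $c$. A shortage of data then costs power but not validity.

(ii) We release the transitions of each cell at a constant rate. Under concentrability, each cell then interrupts at most $3/2$ trajectories on average, whatever the horizon.

(iii) We inflate the estimated error of a candidate set by a factor that depends on its size. This turns a one-sided Hellinger risk bound into finite-sample FDR control, with no margin or selection-probability condition.

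Theorem 1 gives finite-sample FDR control. Theorems 2 and 3 determine the minimax loss of power, with no logarithmic gap. Theorem 4 returns to the asymptotic setting of (1). It replaces $k$ by any horizon that the data cover, and removes the excess when all horizons are covered.

### 1.1 Related Works

**Selection with FDR control.** Conformal selection is valid in finite samples when calibration outcomes are observed and any covariate shift is known (Jin & Candès, 2023a;b). Bai & Jin (2026) give asymptotic, doubly robust guarantees with estimated weights. Qin et al. (2025) introduced the likelihood-ratio approach that Anonymous (2026) extends to RL. The error term in (1) first appeared in the coverage bounds of Gan et al. (2025).

The optimality proof of Anonymous (2026) compares against rules that judge each test state separately. Such rules can be strictly suboptimal. Heller & Rosset (2021) derive the optimal rule for a known model by a Lagrangian argument, which we also use. Nie & Wu (2023) find the limiting optimal trade-off and attain it asymptotically from data. We compete with this unrestricted oracle in finite samples.

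**Evaluation from logged transitions.** Stitching is due to earlier work. Fonteneau et al. (2010) build artificial trajectories and bound the bias and variance of their mean return under Lipschitz conditions. Mandel et al. (2016) keep one queue per state-action pair and stop when a queue runs out. Ending a rollout pessimistically where data are missing is familiar from Kidambi et al. (2020), and our release rule is the token bucket of network traffic control. Our coverage condition is a form of the aggregated concentrability of Jia et al. (2024). To our knowledge, the finite-sample FDR guarantee, the bound on interruptions, and the minimax rate for selection are new.

## 2 PROBLEM SETUP

The state and action spaces are standard Borel. For a state-action pair $x$, let $P(\cdot\mid x)$ be the joint law of the reward and the next state. The stationary target policy $\pi$ is known. Under $\pi$, write $X_t=(S_t,A_t)$ and

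$$G=\sum_{t\ge0}\gamma^tR_t,\qquad G^{(k)}=\sum_{t<k}\gamma^tR_t,\qquad p(s)=\Pr(G\le c\mid S_0=s),$$

where $\gamma\in(0,1)$ and $G$ is assumed to be well defined almost surely.

We have a log of $n$ transitions, each consisting of a state-action pair and its *outcome*, the reward and next state. There are $m$ i.i.d. test pairs $(S_{\mathrm{test},j},G_j)$ with $S_{\mathrm{test},j}\sim\nu$, of which only the states are observed. As in Anonymous (2026), we also have an unlabeled i.i.d. reference sample from $\nu$. The log, the test pairs and the reference sample are independent.

For a selected set $\mathcal S\subseteq\{1,\dots,m\}$, define

$$\mathrm{FDR}=\mathbb E\,\frac{\#\{j\in\mathcal S:G_j\le c\}}{1\vee|\mathcal S|},\qquad \mathrm{ETD}=\mathbb E\,\frac{\#\{j\in\mathcal S:G_j>c\}}{m}.$$

We measure power by the expected fraction of true discoveries, ETD. Let $\mathrm{ETD}^*(\alpha)$ be its supremum over all rules with $\mathrm{FDR}\le\alpha$. These rules may know $P$ and $\nu$, inspect all test states, and randomize.

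Anonymous (2026) instead divides by $1\vee N_1$, where $N_1=\#\{j:G_j>c\}$. With $p_1=\Pr(G>c)>0$, that notion of power differs from $\mathrm{ETD}/p_1$ by at most $\mathbb E|1-N_1/(mp_1)|\le(mp_1)^{-1/2}$ for every rule.

## 3 STITCHING-BASED SELECTION WITH FDR CONTROL

The inputs are a measurable map $\phi$ from state-action pairs onto $J$ cells, a horizon $K\ge1$, a number of trajectories $M\ge1$, and a nominal level $\alpha_0<1$. They may be chosen from independent training data. Let $\rho$ be any number such that

$$\mathrm{TV}\{P(\cdot\mid x),P(\cdot\mid x')\}\le\rho\quad\text{whenever }\phi(x)=\phi(x').$$

With finitely many states and actions, singleton cells give $\rho=0$.

### 3.1 Estimating Failure Probabilities via Rationed Replay

For each cell $z$, place its $n_z$ logged outcomes in a queue, in logged order. Let the *quota* $u_z$ be the largest power of two not exceeding $n_z$, with $u_z=0$ if $n_z=0$.

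Build trajectories $i=1,\dots,M$ in turn, starting each at a new reference state. At the current state $s$, draw $a\sim\pi(\cdot\mid s)$ and request the first unread entry of queue $z=\phi(s,a)$. The request is granted if

$$\text{the position of the entry in the queue is at most } iu_z/M. \tag{2}$$

In that case, collect its reward and move to its next state. Otherwise the trajectory ends, and we say it is *interrupted at $z$*. An uninterrupted trajectory ends after $K$ steps.

Let $Y_i=1$ if the discounted reward collected by trajectory $i$ is at most $c$, and $Y_i=0$ otherwise. Let $\widehat Q_z$ be the average of $Y_i$ over trajectories whose first state-action pair lies in cell $z$, with $\widehat Q_z=1$ if there are none. Set

$$\widehat p(s)=\int\widehat Q_{\phi(s,a)}\,\pi(da\mid s).$$

### 3.2 Selection via a Size-Dependent Penalty

Put

$$h=\sqrt{(7+4\ell)J/M},$$

where $\ell=0$ for independent transitions and $\ell=\log(2+\log_2n)$ for an adaptive log (Assumption 1 below). If $\alpha_0\le2h$, select nothing.

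For a batch of states $(s_1,\dots,s_m)$, a set $U\subseteq\{1,\dots,m\}$ and a $[0,1]$-valued function $q$, define

$$e_q(U)=\frac1m\sum_{j\in U}\{1-q(s_j)\},\qquad f_q(U)=\frac1{|U|}\sum_{j\in U}q(s_j),\qquad \widehat f(U)=\Big(1+\frac{hm}{|U|}\Big)f_{\widehat p}(U).$$

All three are zero for $U=\varnothing$. Call $U$ *admissible* if it is empty or $|U|\ge hm$.

Let $B=\lceil M/m\rceil$. Form $B-1$ batches from unused reference states, and insert the test batch among them at a uniformly random position. For each batch $r$, choose the distribution of a random admissible set $U_r$ by solving the linear program

$$\widehat V=\max\ \frac1B\sum_{r=1}^B\mathbb E_{U_r}e_{\widehat p}(U_r)\quad\text{subject to}\quad\frac1B\sum_{r=1}^B\mathbb E_{U_r}\widehat f(U_r)\le\alpha_0-2h. \tag{3}$$

Ties are broken by a fixed rule. Draw $\mathcal S$ from the distribution assigned to the test batch.

Among sets of a given size, it is best to take the smallest values of $\widehat p$. This is the likelihood-ratio ranking, and it reduces (3) to at most $B(m+1)$ variables. The procedure uses fewer than $2M$ reference states.

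## 4 THEORETICAL RESULTS

We first show that the procedure controls the FDR, and then that its power is minimax optimal.

**ASSUMPTION 1 (Sampling).** *One of the following holds.*

*(a) The logged transitions are i.i.d. The state-action pair has an unknown law $\mu$, and the outcome is drawn from $P$.*

*(b) We have $\rho=0$. Given its state-action pair $x$ and all earlier transitions, each logged outcome has law $P(\cdot\mid x)$.*

From i.i.d. trajectories of any length, one obtains (a) by taking one transition from each at a uniformly random time. Case (b) allows all transitions to be used. It includes a single trajectory generated by an unknown, history-dependent policy, with no mixing condition.

**ASSUMPTION 2 (Reward Floor).** *Rewards are nonnegative.*

Any known lower bound reduces to this case by shifting the rewards and $c$.

**THEOREM 1 (Finite-Sample FDR Control).** *Under Assumptions 1 and 2, for all $n,m,J,K,M\ge1$ and $\alpha_0\in[0,1)$,*

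$$\mathrm{FDR}\le\alpha_0+K\rho.$$

*In particular, the choice $\alpha_0=\alpha-K\rho$ always gives $\mathrm{FDR}\le\alpha$.*

The FDR here refers to the infinite-horizon return. There is no truncation term, and no assumption on coverage or on the return density.

To state the power bound, define the *cell MDP* by replacing $P(\cdot\mid x)$ with a kernel $\bar P(\cdot\mid\phi(x))$. Under Assumption 1(a), write $\mu_z=\mu(\phi=z)$, and for $\mu_z>0$ let $\bar P(\cdot\mid z)$ be the $\mu$-average of $P$ over cell $z$. In all other cases, let it be $P(\cdot\mid x)$ for some $x$ in the cell. Let $d_z$ be the expected number of times $t<K$ at which the cell MDP, started from $\nu$ and following $\pi$, is in cell $z$. Define the truncation gap

$$\delta_K=\sup_s\Pr(G^{(K)}\le c<G\mid S_0=s).$$

**THEOREM 2 (Power).** *Suppose Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$.*

*(i) Let $\kappa$ be the expected fraction of interrupted trajectories. If $\alpha_0\le\alpha$, then*

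$$\mathrm{ETD}^*(\alpha)-\mathrm{ETD}\le\frac{64}{\alpha}\big(h+\sqrt\kappa+K\rho+\delta_K+\alpha-\alpha_0\big).$$

*(ii) Suppose Assumption 1(a) holds and*

$$d_z\le CK\mu_z\quad\text{for every cell }z. \tag{4}$$

*Take $\alpha_0=\alpha-K\rho$ and $M=\lfloor n/(8CK)\rfloor$, selecting nothing if $M=0$. Then for every $m$ we have $\mathrm{FDR}\le\alpha$ and*

$$\mathrm{ETD}^*(\alpha)-\mathrm{ETD}\le\frac{1000}{\alpha}\Big(\sqrt{\frac{JCK}{n}}+K\rho+\delta_K\Big).$$

When $\rho=0$, condition (4) is ordinary single-policy concentrability. A wrong guess of $C$ affects only power.

If rewards lie in $[0,1]$ and the return densities are bounded by $L$, then $\delta_K\le L\gamma^K/(1-\gamma)$. A horizon of order $(1-\gamma)^{-1}\log\{Ln/(1-\gamma)\}$ then makes this term at most $1/n$. Note that $K$ may exceed the length of the logged trajectories.

For the lower bound, fix $\gamma$. Let $\mathcal M$ be the class of problems $(P,\pi,\nu,\mu,\phi,c)$ that have rewards in $[0,1]$, at most $J$ cells, within-cell variation at most $\rho$, and $\delta_K=0$, and that satisfy Assumption 1(a) and (4).

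**THEOREM 3 (Minimax Optimality).** *There is an absolute constant $c_0>0$ with the following property. Let $0<\alpha\le1/10$, $J\ge4$, $C\ge2$, $\rho\in[0,1]$ and $K,n,m\ge1$. Every procedure with $\mathrm{FDR}\le\alpha$ throughout $\mathcal M$, even one that knows everything except $P$, satisfies*

$$\sup_{\mathcal M}\{\mathrm{ETD}^*(\alpha)-\mathrm{ETD}\}\ge c_0\alpha^2\min\Big\{1,\sqrt{\frac{JCK}{n}}+K\rho\Big\}.$$

Thus Theorem 2(ii) is sharp on $\mathcal M$ in $J,C,K,\rho$ and $n$ simultaneously, for each $m$. The constants depend only on $\alpha$.

Our last result drops Assumption 2 and needs no bound on $\rho$. Let $\nu_t$ be the law of $X_t$ in the true MDP under $\pi$, started from $\nu$.

**THEOREM 4 (Asymptotic Control without Smoothness).** *Suppose Assumption 1(a) holds. Fix $m$ and $\alpha_0=\alpha\in(0,1)$. Use nested finite partitions $\phi_n$ that generate the Borel $\sigma$-field, with $J_n/M_n\to0$ and $J_nM_nK_n/n\to0$.*

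*(i) Let $K_n\to\infty$. Suppose that $\nu_t\ll\mu$ for all $t$, that $\sup_x\mathbb E(|R|\mid x)<\infty$, and that $\Pr(G=c)=0$. Then*

$$\limsup_n\mathrm{FDR}\le\alpha,\qquad\liminf_n\mathrm{ETD}\ge\mathrm{ETD}^*(\alpha).$$

*(ii) Let $K_n=K$. Suppose that $\nu_t\ll\mu$ for $t<K$, and that the return densities are bounded by $L$. Before labeling an uninterrupted trajectory, add $\gamma^K$ times a draw from a model $F_n(\cdot\mid S_K)$ to its collected reward. If $F_n(\cdot\mid s)$ converges weakly to $F_*(\cdot\mid s)$ for every $s$, then*

$$\limsup_n\mathrm{FDR}\le\alpha+\sqrt{2L\gamma^K\bar W_1(F_*,F^\pi)}.$$

The existence of $k$-step importance weights implies $\nu_t\ll\mu$ for $t<k$. Hence part (ii) with $K=k$ gives the bound (1) for our procedure, without bounded weights, weight estimation, or a lower bound on the selection probability. A model fitted on independent data, with parameters converging in probability, is handled by conditioning on those data and passing to almost surely convergent subsequences. Part (i) shows that under full coverage no model error need remain.

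## 5 CONCLUSION

Offline selection in RL admits finite-sample FDR control without a return model or importance weights, and the minimax loss of power on $\mathcal M$ has order $\min\{1,\sqrt{JCK/n}+K\rho\}$.

Several limitations remain. In continuous spaces, finite-sample control needs a known bound on $\rho$, and $J$ may grow exponentially with the dimension. The sharp rate is proved for independent transitions, its dependence on $\alpha$ is not matched, and the constants are not optimized. Like the oracle it approximates, the procedure may have a variable false discovery proportion (Nie & Wu, 2023). We have not evaluated it experimentally.

# A TECHNICAL DETAILS

Let $\bar p(s)$ be the probability that $G^{(K)}\le c$ in the cell MDP started at $s$. Let $Q_z$ be the same probability when the first state-action pair lies in cell $z$, so that $\bar p(s)=\int Q_{\phi(s,a)}\pi(da\mid s)$.

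For $x,y\in[0,1]$, put

$$\psi(x,y)=(\sqrt x-\sqrt y)_+^2=\sup_{\delta>0}\frac{x-(1+\delta)y}{1+1/\delta}. \tag{5}$$

For $x>y>0$, the supremum is attained at $1+\delta=\sqrt{x/y}$; the other cases follow by letting $\delta\to0$ or $\delta\to\infty$. As a supremum of linear functions, $\psi$ is jointly convex. We also use

$$\psi(x,y)\le(x-y)_+\le2\sqrt{\psi(x,y)},\qquad\psi(x,z)\le2\psi(x,y)+2\psi(y,z). \tag{6}$$

For a deterministic function $q$, define

$$D^-(q)=\mathbb E\int\psi(q,\widehat p)\,d\nu,\qquad D^+(q)=\mathbb E\int\psi(\widehat p,q)\,d\nu.$$

Conditioning on everything except the test returns shows that every rule satisfies $\mathrm{FDR}=\mathbb Ef_p(\mathcal S)$ and $\mathrm{ETD}=\mathbb Ee_p(\mathcal S)$.

## A.1 PROOF OF THEOREM 1

Assume $\alpha_0>2h$, since otherwise nothing is selected.

**(1)** Run the true MDP and the cell MDP from the same state. While they agree, use the same action and couple their outcomes optimally. They separate within $K$ steps with probability at most $K\rho$. Since $G^{(K)}\le G$,

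$$-K\rho\le\bar p-p\le K\rho+\delta_K. \tag{7}$$

**(2)** Given $\widehat p$, the $B$ batches are i.i.d. The position of the test batch is therefore independent of the ordered list of batches. By (3),

$$\mathbb E\widehat f(\mathcal S)\le\alpha_0-2h,\qquad\mathbb Ee_{\widehat p}(\mathcal S)=\mathbb E\widehat V. \tag{8}$$

**(3)** Suppose $b=|U|/m\ge g>0$. Apply (5) with $\delta=g/b$ and average over $U$. Since $(1+b/g)/b\le2/g$, any two functions $q,q'$ satisfy

$$f_q(U)\le\Big(1+\frac gb\Big)f_{q'}(U)+\frac2{gm}\sum_{j=1}^m\psi\{q(s_j),q'(s_j)\}. \tag{9}$$

**(4)** Take $q=\bar p$, $q'=\widehat p$ and $g=h$. Lemma 2 below gives $D^-(\bar p)\le h^2$. Hence

$$\mathrm{FDR}\le\mathbb Ef_{\bar p}(\mathcal S)+K\rho\le\mathbb E\widehat f(\mathcal S)+\frac{2D^-(\bar p)}h+K\rho\le\alpha_0+K\rho.\qquad\square$$

## A.2 Auxiliary Lemmas

For the analysis only, *complete* each interrupted trajectory to length $K$ with fresh draws from the cell MDP, without reading any queue. Let $Y_i^\circ$ be the label of the completed trajectory. An uninterrupted trajectory is its own completion.

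The first lemma uses the classical array representation of a Markov chain (Billingsley, 1961).

**LEMMA 1.** *Under Assumption 1, the queues can be realized as initial segments of the rows of an infinite array of independent outcomes, with row $z$ drawn from $\bar P(\cdot\mid z)$. Under Assumption 1(a), the counts $(n_z)$ are independent of the array.*

*Run the stitching on this array with any deterministic quota vector. Then each completed trajectory has the law of the cell MDP and is independent of the earlier part of the run. Given all starting state-action pairs, the completed trajectories are independent cell-MDP trajectories from those pairs.*

*Proof.* Let $Z_i$ and $O_i$ be the cell and outcome of the $i$th logged transition. In both cases of Assumption 1, the law of $O_i$ given $(Z_1,O_1,\dots,O_{i-1},Z_i)$ is $\bar P(\cdot\mid Z_i)$.

Generate a copy of this sequence as follows. Draw $Z_i$ from its conditional law given the past, using fresh randomness, and let $O_i$ be the first unread entry of row $Z_i$. Given the past, that entry has law $\bar P(\cdot\mid Z_i)$, so the copy has the correct law. In case (a), the $Z_i$ are drawn without reference to the array.

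With deterministic quotas, decision (2) depends only on the past of the run. Every outcome is either an unread array entry or a fresh draw. In both cases it has conditional law $\bar P(\cdot\mid z)$ given the past of the run and all starting pairs. This proves the remaining claims. $\square$

**LEMMA 2.** *Let $\kappa_0=M^{-1}\mathbb E\#\{i:Y_i\ne Y_i^\circ\}$, so that $\kappa_0\le\kappa$. Under Assumption 1,*

$$D^\pm(\bar p)\le2h^2+4\kappa_0.$$

*If Assumption 2 also holds, then $D^-(\bar p)\le h^2$.*

*Proof.* Let $w_z=\nu_0(\phi=z)$. Let $M_z$ be the number of trajectories starting in cell $z$, and $Q_z^\circ$ the average of their completed labels. By convexity,

$$D^-(\bar p)\le\mathbb E\sum_zw_z\psi(Q_z,\widehat Q_z).$$

Chebyshev's inequality gives $w_z\Pr(M_z<Mw_z/2)\le4/M$. Since $\psi\le1$,

$$D^-(\bar p)\le\frac{4J}M+\frac2M\,\mathbb E\sum_zM_z\psi(Q_z,\widehat Q_z). \tag{10}$$

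Fix a quota vector $u$ and condition on the starting pairs. By Lemma 1, the variables $M_zQ_z^\circ$ are independent and binomial with parameters $(M_z,Q_z)$. Put $W_z^u=M_z\psi(Q_z,Q_z^\circ)$, which is zero when $M_z=0$. Chernoff's bound and the inequality $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$ give $\Pr(W_z^u>t)\le\exp(-t)$. Hence $\mathbb E\exp(W_z^u/2)\le2$.

Under Assumption 1(b), the actual quotas may depend on the array. However, there are at most $(2+\log_2n)^J=\exp(J\ell)$ possible quota vectors. Run all of them on the same array, with the same starting pairs and auxiliary randomness. The actual run is one of these runs, because it reads at most $u_z\le n_z$ entries of row $z$. By Jensen's inequality,

$$\mathbb E\sum_zM_z\psi(Q_z,Q_z^\circ)\le2\log\sum_u\mathbb E\exp\Big(\frac12\sum_zW_z^u\Big)\le2J(\ell+\log2). \tag{11}$$

Under Assumption 1(a), condition on the counts. Only one quota vector is then needed, so (11) holds with $\ell=0$.

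Under Assumption 2 we have $Y_i\ge Y_i^\circ$, so $\psi(Q_z,\widehat Q_z)\le\psi(Q_z,Q_z^\circ)$ whenever $M_z>0$. Then (10) and (11) give

$$D^-(\bar p)\le4J(1+\log2+\ell)/M\le h^2.$$

In general, (6) gives $\psi(Q_z,\widehat Q_z)\le2\psi(Q_z,Q_z^\circ)+2|\widehat Q_z-Q_z^\circ|$, which yields the bound $2h^2+4\kappa_0$. For $D^+$, exchange the arguments of $\psi$ and use the other tail in Chernoff's bound. $\square$

**LEMMA 3.** *Under Assumption 1(a) and (4), if $M\le n/(8CK)$, then $\kappa\le3J/(2M)$.*

*Proof.* Fix a cell $z$ with $d_z>0$; other cells are almost surely not visited. Condition on the counts. Let $V_i$ be the number of visits of completed trajectory $i$ to $z$ at times $t<K$. By Lemma 1, the $V_i$ are i.i.d. with mean $d_z$, and each is independent of the earlier part of the run.

Suppose first that $u_z\ge2Md_z$. Let $i_0$ be zero or the index of the $r$th trajectory interrupted at $z$. This is a stopping time. By (2), at most $i_0u_z/M$ entries of the queue have been read by then. An interruption at $z$ of a later trajectory $i$ therefore requires

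$$V_{i_0+1}+\dots+V_i>(i-i_0)u_z/M\ge2d_z(i-i_0).$$

Averages of i.i.d. variables form a reverse martingale. By Doob's maximal inequality, the conditional probability that this happens for some $i$ is at most $1/2$. Thus there are at least $r$ interruptions at $z$ with probability at most $2^{-r}$, and their expected number is at most one.

If $u_z<2Md_z$, bound the conditional expected number of interruptions by $\mathbb E\sum_iV_i=Md_z\le n\mu_z/8$. This case requires $n_z\le2u_z<n\mu_z/2$, which has probability at most $4/(n\mu_z)$ by Chebyshev's inequality. It therefore contributes at most $1/2$.

Summing over cells proves the lemma. $\square$

**LEMMA 4.** *Let $\Lambda$ be a random continuous convex function on a compact interval, with continuous mean $\bar\Lambda$ and variance at most $\sigma^2$ at each point. Then $\mathbb E\min\Lambda\ge\min\bar\Lambda-20\sigma$.*

*Proof.* Let $\lambda_*$ minimize $\bar\Lambda$, with value $v$. For $t>0$, write $\{\bar\Lambda\le v+t\}=[a,b]$. With probability at least $1-16\sigma^2/t^2$, we have $|\Lambda-\bar\Lambda|<t/2$ at the four points $a$, $b$, $(a+b)/2$ and $\lambda_*$.

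On this event, each of $a$ and $b$ is either an endpoint of the domain or a point where $\Lambda>v+t/2>\Lambda(\lambda_*)$. So $\Lambda$ attains its minimum in $[a,b]$. Convexity gives $\Lambda\le v+3t/2$ on $[a,b]$, and hence, for $\lambda\in[a,b]$,

$$\Lambda(\lambda)\ge2\Lambda\Big(\frac{a+b}2\Big)-\Lambda(a+b-\lambda)\ge v-\frac{5t}2.$$

Therefore $\mathbb E(v-\min\Lambda)_+\le\frac52\int_0^\infty\min(1,16\sigma^2/t^2)\,dt=20\sigma$. $\square$

**LEMMA 5.** *Suppose $|p-q|\le\varepsilon$, $g\ge h$, $D^\pm(q)\le g^2$ and $\alpha_0\le\alpha$. Then*

$$\mathrm{ETD}^*(\alpha)-\mathrm{ETD}\le32(g+\varepsilon+\alpha-\alpha_0)/\alpha.$$

*Proof.* Put $\alpha'=\alpha_0-2h$. If $\alpha'<\alpha/2$, the right side exceeds one, so assume $\alpha'\ge\alpha/2$. For a batch and $\lambda\ge0$, define

$$\Phi_\lambda=\max_U\{e_p(U)-\lambda f_p(U)\},\qquad\widehat\Phi_\lambda=\max_{U\text{ admissible}}\{e_{\widehat p}(U)-\lambda\widehat f(U)\}.$$

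Both are nonnegative. In particular, any maximizer $U$ in the definition of $\Phi_\lambda$ satisfies

$$\lambda f_p(U)\le|U|/m. \tag{12}$$

**(1) Duality.** Writing a superscript $r$ for the batch, linear programming duality gives

$$\widehat V=\min_{\lambda\ge0}\Big\{\lambda\alpha'+\frac1B\sum_r\widehat\Phi^r_\lambda\Big\}.$$

Since $\widehat V\le1$, the minimum is attained in $[0,2/\alpha]$. We restrict $\lambda$ to this interval.

**(2) Comparison on one batch.** Let

$$\xi=\varepsilon+\frac1{gm}\sum_j\psi\{\widehat p(s_j),q(s_j)\},$$

so that $\mathbb E\xi\le\varepsilon+g$. We claim that

$$\widehat\Phi_\lambda\ge\Phi_\lambda-4g-10\xi/\alpha. \tag{13}$$

Let $U$ attain $\Phi_\lambda$, and put $b=|U|/m$. If $b<g$, then $\Phi_\lambda\le g$ and (13) holds. Otherwise $U$ is admissible, and (9) gives $f_{\widehat p}(U)\le(1+g/b)f_p(U)+2\xi$. It follows that

$$e_{\widehat p}(U)=b\{1-f_{\widehat p}(U)\}\ge e_p(U)-g-2\xi.$$

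Using $(1+g/b)^2\le1+3g/b$ and (12), we also get

$$\lambda\widehat f(U)\le\lambda f_p(U)+3g+4\lambda\xi.$$

Subtracting proves (13), since $2+4\lambda\le10/\alpha$.

**(3) Fluctuation.** We show that forbidding one index $j$ lowers $\Phi_\lambda$ by at most $3/m$. This is clear if a maximizer $U$ omits $j$ or equals $\{j\}$. Otherwise, removing $j$ from $U$ lowers $e_p$ by at most $1/m$. By (12), it raises $\lambda f_p$ by at most $\lambda f_p(U)/(|U|-1)\le2/m$.

The maximum over sets omitting $j$ does not depend on $s_j$. So changing one state changes $\Phi_\lambda$ by at most $3/m$.

A function of independent variables with bounded differences $a_i$ has variance at most $\frac14\sum a_i^2$ (Boucheron et al., 2013, Chapter 3). Hence

$$\Lambda(\lambda)=\lambda\alpha+\frac1B\sum_r\Phi_\lambda^r$$

has variance at most $9/(4Bm)\le9/(4M)$. Every rule with $\mathrm{FDR}\le\alpha$ has $\mathrm{ETD}\le\lambda\alpha+\mathbb E\Phi_\lambda=\mathbb E\Lambda(\lambda)$. Lemma 4 now gives

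$$\mathbb E\min\Lambda\ge\mathrm{ETD}^*(\alpha)-30/\sqrt M\ge\mathrm{ETD}^*(\alpha)-12h.$$

**(4) Conclusion.** The first three steps give

$$\mathbb E\widehat V\ge\mathrm{ETD}^*(\alpha)-12h-\frac{2(\alpha-\alpha')}\alpha-4g-\frac{10(\varepsilon+g)}\alpha.$$

By (6) and (8), $\mathrm{ETD}\ge\mathbb E\widehat V-\varepsilon-2g$. Collecting terms proves the lemma. $\square$

## A.3 PROOF OF THEOREM 2

Apply Lemma 5 with $q=\bar p$, $\varepsilon=K\rho+\delta_K$ and

$$g=(2h^2+4\kappa)^{1/2}\le2(h+\sqrt\kappa).$$

Its hypotheses hold by (7) and Lemma 2. This proves (i).

In (ii), the bound is trivial if $M=0$. Otherwise $M\ge n/(16CK)$, and Lemma 3 gives

$$h+\sqrt\kappa\le\big(\sqrt7+\sqrt{3/2}\big)\sqrt{J/M}\le15.5\sqrt{JCK/n}.$$

Substitute this into (i). FDR control follows from Theorem 1. $\square$

## A.4 PROOF OF THEOREM 3

We use Assouad's method of averaging over sign vectors. Put

$$\Delta=\min\{1,\max(\sqrt{JCK/n},K\rho)\}.$$

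It suffices to prove a lower bound of order $\alpha^2\Delta$.

**Construction.** The live states are a *bulk* state, a *tie* state, and $I=J-3$ *special* states. There is also an absorbing dead state with reward zero. Each state, together with its actions, forms a cell.

From a live state, an action with hazard $\theta$ leads to the dead state with reward zero with probability $\theta$. Otherwise it gives reward one and leaves the state unchanged. The target policy always takes action 1.

Set $c=\sum_{t<K-1}\gamma^t$. Then $G>c$ exactly when the first $K$ steps are survived, so $\delta_K=0$. A failure probability $x$ corresponds to the hazard $\theta(x)=1-(1-x)^{1/K}$. On $[0,3/4]$ we have $1/K\le\theta'\le4/K$ and $\theta(x)\le x$.

We will choose parameters satisfying

$$0<\epsilon\le\min(p_0,\Delta/500),\qquad b\le p_0\le1/2.$$

Under $\nu$, each special state has mass $b/I$, the tie state has mass $b'$, and the bulk has the rest. For $\sigma\in\{-1,1\}^I$, the failure probabilities under action 1 are:

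- $1/2$ at the bulk state;
- $p_0$ at the tie state;
- $p_0+\sigma_i\epsilon$ at special state $i$.

The state marginal of $\mu$ is $\nu/C$ plus mass $1-1/C$ at the dead state. Condition (4) holds, since $d_z\le K\nu(z)$ at live states and $d_z\le K\le CK(1-1/C)$ at the dead state.

If $\sqrt{JCK/n}\ge K\rho$, let action 1 be the only action, so that the within-cell variation is zero. Write $\theta_\pm=\theta(p_0\pm\epsilon)$. When one sign is changed from $-1$ to $1$, the KL divergence between the two laws of the log is at most

$$\frac{nb}{IC}\cdot\frac{(\theta_+-\theta_-)^2}{\theta_+(1-\theta_+)}\le\frac{nb}{IC}\cdot\frac{256\epsilon^2}{Kp_0}\le\frac{1024\,n\epsilon^2}{JCK}\le\frac{1024}{500^2}.$$

Otherwise, add an action 0 and log only that action. It agrees with action 1, except that its hazard at special states is $\theta(p_0)$. The within-cell variation is at most $4\epsilon/K\le\rho$, and the law of the log does not depend on $\sigma$.

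In both cases all instances belong to $\mathcal M$. By Pinsker's inequality,

$$\text{changing one sign changes the law of the log by at most }1/20\text{ in total variation.} \tag{14}$$

We bound the loss of power averaged over uniform $\sigma$.

**(1) The case $m\Delta\ge1.8\times10^6$.** Take $\epsilon=p_0=b=\Delta/500$ and $b'=0$, so that $mb\ge3600$. Each special state is either good ($p=0$) or bad ($p=2b$).

An oracle can select everything with probability $2\alpha$, and otherwise select the good special states. Its FDR is at most $\alpha$. Its average ETD is at least

$$\alpha+(1-2\alpha)b/2\ge\alpha+0.4b.$$

Now consider any nonempty set $U$. Let $mx_-$, $mx_+$ and $my$ be its numbers of good, bad and bulk states. Put $x=x_-+x_+$ and $w=y/(x+y)$, and let $\widehat b\ge x$ be the fraction of special states in the batch. Then

$$f_p(U)=\frac w2+\frac{2bx_+}{x+y},\qquad e_p(U)\le x+\frac w2.$$

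Since $x^2-2bx_+=x(x_--x_+)+2(x-b)x_+$,

$$e_p(U)-f_p(U)\le xw+\frac{x^2-2bx_+}{x+y}\le bw+(1-w)(x_--x_+)+3(\widehat b-b)_+.$$

The final bound also holds for the empty set, with $w=0$.

Apply this to the output of a valid procedure. FDR control gives $\mathbb Ew\le2\alpha$. Also $\mathbb E(\widehat b-b)_+\le\sqrt{b/m}\le b/60$.

For the middle term, note that $(1-w)\mathbf 1\{j\in\mathcal S\}$ is a $[0,1]$-valued statistic computed without knowledge of $\sigma$. Condition on the test states and pair the two signs of the special state at index $j$. By (14), the average of $\mathbb E[(1-w)(x_--x_+)]$ is at most $b/40$.

The average ETD is therefore at most $\alpha+b(0.2+0.025+0.05)$. The average loss is at least $b/8$.

**(2) The case $2\le m<1.8\times10^6/\Delta$.** Take

$$b=p_0=\frac\alpha{4m},\qquad b'=\frac{3\alpha}{m-1},\qquad\epsilon=10^{-7}\alpha\Delta,\qquad\lambda=\frac1{1-2p_0}.$$

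The bound on $m$ ensures that $\epsilon\le p_0$. Also $(1-b-b')^{m-1}\ge1-3.25\alpha\ge2/3$.

Write $\mathcal L=e_p-\lambda f_p$. On a batch with $m-1$ bulk states and one other state of failure probability $x$, denote this function by $\mathcal L_x$. Let "single" be the set containing only that other state. Direct calculation gives

$$\mathcal L_x(\text{all})-\mathcal L_x(\text{single})=(1-1/m)\lambda(x-p_0). \tag{15}$$

At $x=p_0$, both sets maximize $\mathcal L_x$. Indeed, nonempty sets of bulk states have negative value, and the singleton has positive value. The value of the singleton together with $r$ bulk states is

$$\frac{1-p_0+r/2}m-\frac\lambda2+\frac{\lambda(1/2-p_0)}{r+1},$$

which is convex in $r$ and so is maximized at an endpoint.

Consider oracle rules that maximize $\mathcal L$ on every batch. They select nothing from a batch consisting only of bulk states. On a batch with one tie state and $m-1$ bulk states, they may choose either "single" or "all". Always choosing "single" gives

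$$\mathrm{FDR}\le p_0+\frac12\Big\{mb+\binom m2b'^2\Big\}\le\frac\alpha8+\frac12\Big(\frac\alpha4+9\alpha^2\Big)\le\alpha.$$

Always choosing "all" gives

$$\mathrm{FDR}\ge mb'\cdot\frac23\cdot\frac{m-1}{2m}=\alpha.$$

For every $\sigma$, some mixture of these two rules has FDR exactly $\alpha$. Hence $\mathrm{ETD}^*(\alpha)\ge\lambda\alpha+\mathbb E\max\mathcal L$, and every valid procedure satisfies

$$\mathrm{ETD}^*(\alpha)-\mathrm{ETD}\ge\mathbb E\{\max\mathcal L-\mathcal L(\mathcal S)\}. \tag{16}$$

With probability at least $2mb/3=\alpha/6$, the batch has one special state and $m-1$ bulk states. Fix such a batch and any set $U$. Since $\mathcal L_x(U)$ is affine in $x$,

$$\begin{aligned}\sum_\pm\{\max\mathcal L_{p_0\pm\epsilon}-\mathcal L_{p_0\pm\epsilon}(U)\}&\ge\mathcal L_{p_0+\epsilon}(\text{all})+\mathcal L_{p_0-\epsilon}(\text{single})-2\mathcal L_{p_0}(\text{single})\\&=\mathcal L_{p_0+\epsilon}(\text{all})-\mathcal L_{p_0+\epsilon}(\text{single})\ge\epsilon/2,\end{aligned}$$

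where the last step uses (15). Both summands are nonnegative. By (14), the expected gap averaged over the two signs is at least $\frac12\cdot\frac\epsilon2\cdot\frac{19}{20}\ge\epsilon/5$. By (16), the average loss is at least $\alpha\epsilon/30$.

**(3) The case $m=1$.** Take $p_0=1/2$, $b=\alpha$, $b'=0$, $\epsilon=\Delta/500$ and $\lambda=1$. Selecting a state with failure probability $x$ has value $\mathcal L=1-2x$.

The bulk state is thus a tie. Among maximizing rules, the FDR ranges from at most $\alpha/2$ to at least $(1-\alpha)/2\ge\alpha$, so (16) holds again. At a special state, the gaps for the two signs sum to $2\epsilon$. By (14), the average loss is at least $19\alpha\epsilon/20$.

In every case the average loss is at least an absolute constant times $\alpha^2\Delta$. $\square$

## A.5 PROOF OF THEOREM 4

Write $\bar{\mathbb E}_n$ for expectation in the $n$th cell MDP. We use dominated convergence for conditional expectations (Durrett, 2019, Section 4.6): if $U_n\to U$ almost surely, the $U_n$ are uniformly bounded, and $\mathcal F_n\uparrow\mathcal F$, then $\mathbb E(U_n\mid\mathcal F_n)\to\mathbb E(U\mid\mathcal F)$ almost surely.

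**(1) Convergence of the cell MDP.** Suppose $\nu_t\ll\mu$ for $t<k$. Let $g_t$, $v^n$ and $v$ be measurable complex functions bounded by one, with $v^n\to v$ pointwise. We claim that for $\nu$-almost every $s$,

$$\bar{\mathbb E}_n\Big[v^n(S_k)\prod_{t<k}g_t(R_t)\,\Big|\,S_0=s\Big]\to\mathbb E\Big[v(S_k)\prod_{t<k}g_t(R_t)\,\Big|\,S_0=s\Big]. \tag{17}$$

Set $v_k^n=v^n$. Working backward, define

$$w_t^n(x)=\int g_t(r)v_{t+1}^n(s')P(dr,ds'\mid x).$$

Let $\bar w_t^n$ be the same integral under the cell kernel, and put $v_t^n(s)=\int\bar w_t^n(s,a)\pi(da\mid s)$. Then $\bar w_t^n=\mathbb E_\mu(w_t^n\mid\phi_n)$ $\mu$-almost everywhere. Define $w_t$ and $v_t$ in the same way for the true MDP.

Suppose $v^n_{t+1}\to v_{t+1}$ almost surely under the true law of $S_{t+1}$. Then $w_t^n\to w_t$ $\nu_t$-almost everywhere, and so $\mu$-almost everywhere on $H=\{d\nu_t/d\mu>0\}$. The quoted theorem gives, $\mu$-almost everywhere,

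$$\mathbb E_\mu(w_t^n\mathbf 1_H\mid\phi_n)\to w_t\mathbf 1_H,\qquad\mathbb E_\mu(\mathbf 1_{H^c}\mid\phi_n)\to\mathbf 1_{H^c}.$$

Hence $\bar w_t^n\to w_t$ $\nu_t$-almost everywhere. Integrating over actions completes the induction and proves (17).

Take $g_t(r)=\exp(\mathrm i\omega\gamma^tr)$ and $v^n=v=1$. By Fubini's theorem, for almost every $s$ the characteristic functions of $G^{(k)}$ converge for almost every $\omega$ to the true characteristic function. This implies weak convergence of the conditional laws.

**(2) Early interruptions are rare.** Fix $t<k$, and let $\bar\nu_t^n$ be the law of $X_t$ in the cell MDP. By (17), $\bar\nu_t^n(H)\to\nu_t(H)$ for every Borel set $H$.

It follows that $\mu(H_n)\to0$ implies $\bar\nu_t^n(H_n)\to0$. To see this, pass to a subsequence along which $\sum\mu(H_n)<\infty$. Along it,

$$\limsup_n\bar\nu_t^n(H_n)\le\nu_t\Big(\bigcup_{n\ge r}H_n\Big)\quad\text{for every }r.$$

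The right side tends to zero as $r\to\infty$, because $\nu_t\ll\mu$.

Call a cell *thin* if $n_z<2MK$. At any other cell $u_z\ge MK$, and trajectory $i$ requests only positions up to $iK$. So interruptions occur only at thin cells.

Cells with $n\mu_z<4MK$ each have mass at most $4MK/n$. Each remaining cell satisfies $\mu_z\Pr(z\text{ is thin})\le4/n$. The expected $\mu$-mass of the thin cells is therefore at most $4JMK/n\to0$.

By Lemma 1, the completed trajectories follow the cell MDP given the counts. Hence the expected fraction of trajectories interrupted in their first $k$ steps tends to zero.

**(3) Part (i).** Choose $\bar r>0$ bounding $\mathbb E(|R|\mid x)$, and put $\eta_k=\bar r\gamma^k/(1-\gamma)$. From any initial state, $\sum_{t\ge k}\gamma^t|R_t|$ has mean at most $\eta_k$, both in the true MDP and in every cell MDP.

Together with step (1), this shows that for almost every $s$, the cell-MDP law of $G^{(K_n)}$ converges weakly to the true law of $G$. Since $\Pr(G=c)=0$, we get $\bar p_n\to p$ $\nu$-almost everywhere.

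Consider a trajectory that is not interrupted in its first $k$ steps. It has $Y_i=Y_i^\circ$ unless its completion satisfies

$$|G^{(k)}-c|\le\sum_{k\le t<K_n}\gamma^t|R_t|.$$

Step (2), the portmanteau theorem and Markov's inequality give

$$\limsup_n\kappa_0\le\Pr(|G^{(k)}-c|\le\sqrt{\eta_k})+\sqrt{\eta_k}.$$

Letting $k\to\infty$ shows that $\kappa_0\to0$. Since $h\to0$, Lemma 2 and (6) give $D^\pm(p)\to0$. Lemma 5 with $q=p$ and $\varepsilon=0$ proves the power claim.

For any $q$, we have $f_q(\mathcal S)\le\widehat f(\mathcal S)+\sum_j(q-\widehat p)_+(S_{\mathrm{test},j})$. By (6) and (8),

$$\mathbb Ef_q(\mathcal S)\le\alpha+2m\sqrt{D^-(q)}. \tag{18}$$

Taking $q=p$ proves the FDR claim.

**(4) Part (ii).** Include the terminal draw in the definitions of $Y_i^\circ$, $Q_z$ and $\bar p_n$. The proof of the bound $D^\pm(\bar p_n)\le2h^2+4\kappa_0$ is unchanged, and step (2) with $k=K$ gives $\kappa_0\to0$.

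In the true MDP, let $\widetilde G=G^{(K)}+\gamma^KZ$ with $Z\sim F_*(\cdot\mid S_K)$. Apply (17) with $v^n(s)=\int\exp(\mathrm i\omega\gamma^Kz)F_n(dz\mid s)$. As in step (1), we obtain weak convergence, and hence

$$\liminf_n\bar p_n(s)\ge\Pr(\widetilde G<c\mid S_0=s)\quad\text{for almost every }s.$$

The last estimate follows Gan et al. (2025) and Anonymous (2026). Coupling the two tails given $S_K$ shows that the conditional laws of $\widetilde G$ and $G$ are within Wasserstein distance $\gamma^K\bar W_1(F_*,F^\pi)$. If one of two laws has density at most $L$, their Kolmogorov distance is at most $\sqrt{2LW_1}$ (Ross, 2011).

Let $\beta=\sqrt{2L\gamma^K\bar W_1(F_*,F^\pi)}$ and $q=(p-\beta)_+$. Then $\liminf_n\bar p_n\ge q$ almost everywhere, so $D^-(q)\to0$ by (6). Since $\mathrm{FDR}\le\mathbb Ef_q(\mathcal S)+\beta$, inequality (18) completes the proof. $\square$
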